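\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Sp}{\mathrm{Crt}^{\mathrm{sp}}_N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Spurious local maxima with extensively many spikes]{Spurious local maxima of even-order spiked tensors with extensively many spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Quenched complexity, topological trivialization, spiked tensor model, Kac--Rice formula}

\begin{abstract}
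We count the local maxima on \(\mathbb S^{N-1}\) of a Gaussian tensor of even order \(p\ge4\) perturbed by \(r\sim\alpha N\) orthonormal spikes of common strength \(\beta N^{(p-2)/2}\). For \(\alpha\) below a constant \(\alpha_p>0\), which tends to \(1\) as \(p\to\infty\), we determine the exact threshold \(\beta_c\) at which the spurious maxima disappear. With high probability there are exponentially many local maxima if \(\beta<\beta_c\), and exactly \(2r\), one near each signed spike, if \(\beta>\beta_c\). The threshold is the zero of a variational formula. This formula gives the annealed complexity of spurious maxima for every \(\alpha\in(0,1)\) and, for \(\alpha<\alpha_p\), the quenched complexity on an interval ending at \(\beta_c\). A restriction on \(\alpha\) is necessary: for large \(p\) and \(\alpha\) close to \(1\), spurious maxima can be absent although their expected number is exponentially large. The proofs combine a repulsion estimate for local maxima with a weighted second moment that contains no determinant.
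\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A sum of \(r\) orthogonal rank-one tensors of even order, with positive weights, has \(2r\) local maxima on the sphere. Gaussian noise creates exponentially many others, nearly orthogonal to all the spikes. This paper asks how strong the signal must be to remove them in a typical realization of the noise.

\subsection{Model and main results}

Throughout, \(p\ge4\) is even and \(u_1,\dots,u_r\in\R^N\) are orthonormal. We consider
\begin{equation}\label{model}
f_N(\sigma)=\lambda\sum_{i=1}^r\ip{u_i}{\sigma}^p+H_{N,p}(\sigma),\qquad\sigma\in\mathbb S^{N-1},
\end{equation}
where \(H_{N,p}\) is the centered Gaussian homogeneous polynomial with covariance \(\ip{\sigma}{\sigma'}^p/(2N)\). This is the model of Piccolo~\cite{Pic} with equal strengths and all degrees equal to \(p\), except that \(r\) and \(\lambda\) may now grow with \(N\). ``With high probability'' (w.h.p.) refers to the limit \(N\to\infty\).

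Call a local maximum \emph{spurious} if \(\max_i|\ip{u_i}{\sigma}|\le1/2\), and let \(\Sp\) be the number of spurious maxima. If \(\lambda\to\infty\), then w.h.p.\ there are exactly \(2r\) other local maxima, one within distance \(O(1/\lambda)\) of each \(\pm u_i\) (Lemma~\ref{class}).

Our main result concerns \(r/N\to\alpha\) and \(\lambda=\beta N^{(p-2)/2}\). There are constants \(\alpha_p>0\), with \(\alpha_p\to1\) as \(p\to\infty\), such that for \(0<\alpha<\alpha_p\), w.h.p.,
\[
\Sp\ \text{is exponentially large if }\beta<\beta_c(\alpha),\qquad \Sp=0\ \text{ if }\beta>\beta_c(\alpha).
\]
The number \(\beta_c(\alpha)\) is the zero of the annealed complexity, which we compute for every \(\alpha\in(0,1)\). For \(\alpha<\alpha_p\) we also find the limit in probability of \(N^{-1}\log\Sp\) on an interval of values of \(\beta\) ending at \(\beta_c\). In the opposite direction, for large \(p\) and \(\alpha\) close enough to \(1\), we show that the annealed complexity does not locate the transition.

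\subsection{Motivation}

The topological transition of~\cite{BMMN,Pic} is the appearance of informative critical points at signal strengths of order one. It leaves the complexity near the equator unchanged, so the landscape is rough on both sides of it. Moreover, as is stressed in~\cite{Pic}, an expected count need not describe a typical landscape.

For optimization one wants to know when the traps disappear from a typical landscape. The function \(f_N\) is almost surely Morse. Hence, once the spurious maxima are gone, gradient ascent flow from almost every starting point ends near a spike. At fixed rank this requires an exponentially large signal (Theorem~\ref{other}). At proportional rank it happens on the scale \(N^{(p-2)/2}\), which is also the scale of the threshold for gradient flow with one spike~\cite{BGJ}. We make no claim about algorithms below \(\beta_c\).

\subsection{Related work}

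Auffinger, Ben Arous and \v Cern\'y~\cite{ABC} computed the annealed complexity of \(H_{N,p}\). For local maxima it equals
\[
\Sigma_p=\tfrac12\log(p-1)-\tfrac{p-2}{p}>0.
\]
Subag~\cite{Sub} developed the second moment method for this field. The spiked tensor model was introduced in~\cite{RM}. Its annealed complexity was studied in~\cite{BMMN,ABL} for one spike and in~\cite{Pic} for finitely many. A replica computation of the quenched complexity for one spike is given in~\cite{RBBC}. The observation that spurious maxima are confined to correlations of order \(\lambda^{-1/(p-2)}\) appears in~\cite{BMMN,BCR}. Dynamics with finitely many spikes are studied in~\cite{BGP}.

Exact trivialization thresholds are known for isotropic fields with a linear external field~\cite{Fyo,BCNS} and, at the annealed level, for the elastic manifold~\cite{BBM}. Annealed formulas involving an optimization over empirical measures appear in~\cite{MBB} and in the work of Chen, Lu and Sen~\cite{CLS} on a \(p\)-spin field in \(\R^N\) with a confining separable potential. Our annealed upper bound follows the same scheme. The main new content here is the matching lower bound in probability.

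The noiseless orthogonal landscape is described in~\cite{AGHKT,GHJY,Siu}. For stability of the decomposition under perturbations see~\cite{AGHKT,AY}, and for high-value critical points of a related noisy objective see~\cite{KKP}. These results do not locate the disappearance of the last spurious maximum.

\subsection{Outline of proofs}

At a spurious maximum, the second-order condition confines the \(r\) correlations to a small box. The volume of this box competes with the complexity of the noise. The Kac--Rice formula makes this precise and gives all our upper bounds.

For the lower bound we weight each maximum by the inverse of its Kac--Rice intensity, including the Hessian determinant. Weighted second moments are familiar from random constraint satisfaction~\cite{AP}. Our weights reduce the second moment to the average of a ratio of Gaussian densities. In the absence of a signal, the resulting exponent is the one in~\cite{Sub}.

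The main difficulty comes from nearby pairs. The dominant maxima can be arbitrarily close to degenerate, so no uniform spectral gap keeps them apart. Also, the exponent of the first moment vanishes at \(\beta_c\), which leaves no room to overcount clusters. We prove that the weighted maxima are nevertheless separated. The direction joining two close maxima is almost a null direction of the Hessian. By convexity of \(z\mapsto z^{p-2}\), the signal contributes little curvature in this direction, so the noise must supply it. A Gaussian comparison shows that the noise cannot do so in a direction that stays inside the box.

\subsection{Overview}

Section~\ref{s:main} states the results. Section~\ref{s:back} collects the Kac--Rice and random matrix tools, and Section~\ref{s:proofs} proves the theorems. Section~\ref{s:var} analyzes the variational formula. The two-point Gaussian computation is in the appendix.

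\section{Main results}\label{s:main}

We write \(n=p-1\) and \(d=p-2\). The letters \(c,C\) denote positive absolute constants, and any dependence is shown by subscripts. The signal strength is conveniently measured by the width
\begin{equation}\label{width}
\eps=\sqrt N\,\bigl(\sqrt{2pn}\,\lambda\bigr)^{-1/d}.
\end{equation}
In the \emph{proportional regime}, \(r/N\to\alpha\in(0,1)\) and \(\lambda=\beta N^{d/2}\) with \(\beta>0\) fixed. Then \(\eps=(\sqrt{2pn}\,\beta)^{-1/d}\) is fixed, and it decreases as \(\beta\) grows.

\subsection{Annealed complexity of spurious maxima}

For a compactly supported probability measure \(\mu\) and \(\omega\ge\max\operatorname{supp}\mu\), set
\begin{equation}\label{GL}
G_j=\int\frac{\mu(\mathrm d\gamma)}{(\omega-\gamma)^j},\qquad t_\star=\omega+G_1,\qquad L=\int\log(\omega-\gamma)\,\mu(\mathrm d\gamma)+\frac{G_1^2}{2}.
\end{equation}

\begin{defn}\label{def}
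Let \(\omega>0\), and let \(\nu\) be a probability density on \([-\omega^{1/d},\omega^{1/d}]\), with moments \(m_j\) and finite entropy \(h(\nu)=-\int\nu\log\nu\). Use~\eqref{GL} with
\[
\mu=(1-\alpha)\delta_0+\alpha\,(z\mapsto z^d)_\#\nu .
\]
The pair \((\nu,\omega)\) is \emph{admissible} if \(G_2\le1\) and \(\alpha\eps^2m_2<1\). With \(A=\alpha\eps^2m_p/n\) and \(B=\alpha\eps^2m_{2n}/n^2\), put
\[
\Phi(\nu,\omega)=\frac{1+\log n}{2}+\alpha\Bigl(h(\nu)+\log\frac{\eps}{\sqrt{2\pi e}}\Bigr)+\frac{1-\alpha}{2}\log\frac{1-\alpha\eps^2m_2}{1-\alpha}-\frac n2(B-A^2)-\frac{n}{2p}(t_\star-A)^2+L .
\]
Let \(\Sigma(\alpha,\eps)\) be the supremum of \(\Phi\) over admissible pairs.
\end{defn}

\begin{thm}\label{annealed}
For every even \(p\ge4\), in the proportional regime, \(N^{-1}\log\E\,\Sp\to\Sigma(\alpha,\eps)\).
\end{thm}

\subsection{The threshold and the quenched complexity}

Set \(\eps_0=\alpha/(\sqrt p\log p)\).

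\begin{thm}\label{main}
There are constants \(\alpha_p\in(0,1]\), indexed by even \(p\ge4\) and tending to \(1\) as \(p\to\infty\), with the following property. For \(0<\alpha<\alpha_p\), the function \(\Sigma(\alpha,\cdot)\) has a unique zero \(\eps_c\), and \(\eps_c<\eps_0\). Put \(\beta_c=\eps_c^{-d}/\sqrt{2pn}\). In the proportional regime:
\begin{enumerate}
\item If \(\beta>\beta_c\), then w.h.p.\ \(f_N\) has exactly \(2r\) local maxima, one within distance \(O(1/\lambda)\) of each \(\pm u_i\).
\item If \(\beta<\beta_c\), there is \(s>0\) such that \(\Sp\ge e^{Ns}\) w.h.p.
\item If \(\eps_c<\eps\le\eps_0\), then \(N^{-1}\log\Sp\to\Sigma(\alpha,\eps)\) in probability.
\end{enumerate}
\end{thm}

The proof gives no numerical value of \(\alpha_p\) for a particular \(p\). The next result shows that \(\alpha_p=1\) is impossible for large \(p\).

\begin{thm}\label{fail}
For every sufficiently large even \(p\) there is \(\alpha_p'<1\) such that, for each \(\alpha\in(\alpha_p',1)\), there is a nonempty open interval of values of \(\beta\) on which \(\Sigma(\alpha,\eps)>0\) but \(\Sp=0\) w.h.p.
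\end{thm}

\subsection{Analyzing the threshold}

\begin{prop}\label{asymp}
For \(\alpha<\alpha_p\),
\[
\Bigl|\log\eps_c+\frac{\Sigma_p}{\alpha}-\frac12\log\frac{\pi e}{2}-\frac{1-\alpha}{2\alpha}\log(1-\alpha)\Bigr|\le\frac Cp .
\]
For fixed \(p\) and \(\alpha\to0\),
\[
\beta_c\sim\frac{\kappa_p^{\,d}}{\sqrt{2pn}}\,e^{d\Sigma_p/\alpha},\qquad
\kappa_p=\sqrt{\frac2\pi}\int_0^1(1-z^d)\exp\Bigl(-\frac dp\,\frac{z^d}{1-z^d}\Bigr)\dd z .
\]
\end{prop}

For example, \(\beta_c\sim\kappa_4^2(3/e)^{1/\alpha}/\sqrt{24}\) when \(p=4\). The same tools give coarser statements at the remaining ranks.

\begin{thm}\label{other}
Let \(p\ge4\) be even and \(\lambda\to\infty\).
\begin{enumerate}
\item Suppose \(aN\le r\le N\) with \(a>0\) fixed. There are \(\beta_\pm\in(0,\infty)\), depending on \(p\) and \(a\), such that w.h.p.\ \(\Sp\ge e^{N\Sigma_p/2}\) if \(\lambda\le\beta_-N^{d/2}\), and \(\Sp=0\) if \(\lambda\ge\beta_+N^{d/2}\).
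\item Suppose \(1\le r=o(N)\) and \(\frac{r}{dN}\log(\lambda N^{-d/2})\to s_0\in(0,\infty]\). If \(s_0<\Sigma_p\), then \(N^{-1}\log\Sp\to\Sigma_p-s_0\) in probability. If \(s_0>\Sigma_p\), then \(\Sp=0\) w.h.p.
\end{enumerate}
\end{thm}

We do not determine the exact threshold for \(\alpha\ge\alpha_p\). Odd orders and unequal strengths are not treated.

\section{Background}\label{s:back}

\subsection{Kac--Rice formula}

By rotation invariance take \(u_i=e_i\). We work on \(S_N=\sqrt N\,\mathbb S^{N-1}\) and write \(q=\ip xy/N\). Set
\[
F(x)=N\sqrt{\frac{2}{pn}}\,f_N\Bigl(\frac{x}{\sqrt N}\Bigr)=H(x)+\frac{1}{pn\eps^d}\sum_{i\le r}x_i^p,\qquad \E H(x)H(y)=\frac{N}{pn}q^p .
\]
Derivatives are Euclidean. Define
\[
\gamma_i=(x_i/\eps)^d\mathbf 1_{\{i\le r\}},\quad\Gamma(x)=\operatorname{diag}(\gamma_i),\quad b(x)=\frac{\Gamma(x)x}{n},\quad A(x)=\frac{\ip{b(x)}{x}}{N},\quad B(x)=\frac{|b(x)|^2}{N}.
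\]
Then \(\nabla F=\nabla H+b\), \(\nabla^2F=\nabla^2H+\Gamma\), and \(0\le A\le\sqrt B\). A \emph{critical pair} is a solution \((x,t)\in S_N\times\R\) of \(\nabla F(x)=tx\). The Riemannian Hessian there is
\[
M_{x,t}=W_x+\Gamma(x)|_{x^\perp}-t,\qquad W_x=\nabla^2H(x)|_{x^\perp},
\]
where the bar denotes restriction of a quadratic form. Differentiating the covariance shows that \(W_x\) is a GOE matrix of size \(N-1\) with entry variances \((1+\delta_{ij})/N\). It is independent of \(\nabla H(x)\), which has covariance \(n^{-1}\Id+xx^\top/N\). The density of \(\nabla H(x)\) at \(tx-b(x)\), multiplied by \(\sqrt N\), is therefore
\begin{equation}\label{phi}
\varphi(x,t)=\sqrt{\frac Np}\Bigl(\frac{n}{2\pi}\Bigr)^{N/2}\exp\Bigl\{-N\Bigl[\frac n2\bigl(B(x)-A(x)^2\bigr)+\frac{n}{2p}\bigl(t-A(x)\bigr)^2\Bigr]\Bigr\}.
\end{equation}

The Jacobian of \((x,t)\mapsto\nabla F(x)-tx\) is \(\sqrt N|\det M_{x,t}|\). The Kac--Rice formula~\cite[Chapter 6]{AW} thus gives, for measurable \(g\ge0\),
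\begin{equation}\label{KR}
\E\sum_{(x,t)\text{ critical}}g(x,t,H)=\int_{S_N}\int_\R\varphi(x,t)\,\E\bigl[|\det M_{x,t}|\,g(x,t,H)\bigm|\nabla F(x)=tx\bigr]\dd t\dd x .
\end{equation}
For \(y\ne\pm x\), the vector \((\nabla H(x),\nabla H(y))\) is nondegenerate. The analogous formula for two critical pairs has two determinants and the density factor \(\varphi(x,t)\varphi(y,t')\mathcal R\). Here \(\mathcal R\) is the joint density of the two gradients divided by the product of its marginals, at \((tx-b(x),t'y-b(y))\).

\begin{lem}\label{ratio}
Let \(t,t'\in[2,t_1]\) with \(t_1\le3\). Suppose \(nB(x),nB(y)\le\varsigma^2\le1\) and \(|q|\le1-\tau_0\). Then \(\mathcal R\le C_{p,\tau_0}e^{N\Psi(|q|)}\), where
\[
\Psi(u)=-\frac12\log(1-u^{2n})+\frac np\,t_1^2\,w(u)+C\frac{\varsigma}{\tau_0}\min(1,pu^d),\qquad w(u)=\frac{u^p-u^{2n}}{1-u^{2n}+nu^d(1-u^2)}\le u^p .
\]
Moreover, \(\mathcal R\to1\) along any such sequence with \(Nq^2=O(1)\) and \(\ip{b(x)}{y},\ip{b(y)}{x}=o(N)\).
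\end{lem}

The proof is in the appendix.

\subsection{Deformed GOE matrices}

Let \(\mu_{\rm sc}\) be the semicircle law on \([-2,2]\). We use the following consequence of Biane's description of \(\mu\boxplus\mu_{\rm sc}\)~\cite{Bia}. The map \(\omega\mapsto t_\star\) is an increasing bijection from \(\{\omega\ge\max\operatorname{supp}\mu:G_2\le1\}\) onto \([\max\operatorname{supp}(\mu\boxplus\mu_{\rm sc}),\infty)\), and the Stieltjes transform of \(\mu\boxplus\mu_{\rm sc}\) at \(t_\star\) is \(G_1\). It follows that on this set
\begin{equation}\label{logpot}
\int\log(t_\star-v)\,(\mu\boxplus\mu_{\rm sc})(\mathrm dv)=L .
\end{equation}
Indeed, both sides have \(\omega\)-derivative \(G_1(1-G_2)\) and their difference vanishes at infinity. The endpoint follows by monotone convergence.

\begin{lem}\label{det}
Let \(x=x_N\in S_N\) satisfy \(\max_i\gamma_i\le T\) and \(N^{-1}\sum_{i\le N}\delta_{\gamma_i}\to\mu\).
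\begin{enumerate}
\item Let \(t_N\to t\) and \(\delta>0\). If \(t=t_\star\) for some \(\omega\) with \(G_2\le1\), then for large \(N\) and every event \(\mathcal B\),
\[
\E\bigl[|\det M_{x,t_N}|\mathbf 1_{\{M_{x,t_N}\preceq0\}}\mathbf 1_{\mathcal B}\bigr]\le e^{N(L+\delta)}\P(\mathcal B)+e^{-N/\delta}.
\]
If there is no such \(\omega\), the bound holds without its first term. The same is true conditionally on \(\nabla H(x)\).
\item Suppose \(G_2\le1\), \(\max_i\gamma_i<\omega\) and \(N^{-1}\sum_i(\omega-\gamma_i)^{-1}\to G_1\). Then for every \(\eta>0\), w.h.p., all \(t\ge t_\star+\eta\) satisfy \(M_{x,t}\preceq-\eta/2\) and \(|\det M_{x,t}|\ge e^{N(L-\eta)}\).
\end{enumerate}
\end{lem}

\begin{proof}
By Pastur's theorem~\cite{Pas} and interlacing, the spectral measure of \(W_x+\Gamma(x)|_{x^\perp}\) converges to \(\mu\boxplus\mu_{\rm sc}\). It leaves a fixed weak neighborhood of the limit with superexponentially small probability~\cite{GZ}. Also \(\P(\|W_x\|>R)\le e^{-cR^2N}\) for large \(R\), and \(\E|\det M_{x,t_N}|^2\) grows at most exponentially. By Cauchy--Schwarz, these two exceptional events contribute at most \(e^{-N/\delta}\) if \(R\) is large.

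Outside them, \(M_{x,t_N}\preceq0\) is impossible if \(t\) is below the right edge of \(\mu\boxplus\mu_{\rm sc}\). Otherwise, bound \(\log|\cdot|\) by \(\log\max(|\cdot|,\delta')\), with \(\delta'\) small, and use~\eqref{logpot}. This proves (1).

Let \(g\) be a standard Gaussian vector in \(\R^N\). For unit vectors \(v,v'\perp x\),
\[
\E\bigl(v^\top W_xv-v'^\top W_xv'\bigr)^2=\tfrac4N\bigl(1-\ip v{v'}^2\bigr)\le\tfrac4N|v-v'|^2 .
\]
By the Sudakov--Fernique inequality we may replace \(v^\top W_xv\) by \(2N^{-1/2}\ip gv\) when bounding expected suprema. Hence
\[
\E\lambda_{\max}(W_x+\Gamma|_{x^\perp})\le\omega+\E\sup_{v\in\R^N}\bigl[2N^{-1/2}\ip gv-v^\top(\omega-\Gamma)v\bigr]=\omega+\frac1N\sum_i\frac1{\omega-\gamma_i}.
\]
Gaussian concentration gives the first claim in (2). At \(t=t_\star+\eta\) the spectrum of \(-M_{x,t}\) then stays in a compact subset of \((0,\infty)\). The second claim follows from weak convergence,~\eqref{logpot} and monotonicity in \(t\).
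\end{proof}

\begin{lem}\label{cone}
Let \(U_a(x)=\{i\le r:|x_i|\ge a\}\). The following holds w.h.p., uniformly in the deterministic point \(x\in S_N\). For every \(a\in\R\) and every \(\hat v\in S_N\cap x^\perp\) with \(\operatorname{sgn}(x_i)\hat v_i\le2\) for all \(i\in U_a(x)\),
\begin{equation}\label{coneeq}
N^{-1}\hat v^\top W_x\hat v\le2+N^{-1/3}-c\,|U_a(x)|/N .
\end{equation}
\end{lem}

\begin{proof}
For such \(\hat v\), maximizing coordinate by coordinate gives
\[
\ip g{\hat v}=\frac N2+\sum_i\Bigl(g_i\hat v_i-\frac{\hat v_i^2}2\Bigr)\le\frac{N+|g|^2}{2}-\frac12\sum_{i\in U_a}(\operatorname{sgn}(x_i)g_i-2)_+^2,
\]
with the convention \(\operatorname{sgn}0=1\). The right side has mean \(N-c|U_a|\). Apply the same comparison and Gaussian concentration, and take a union bound over the at most \(r+1\) sets \(U_a(x)\).
\end{proof}

\subsection{Uniform bounds on the noise}

Let \(\mathcal E_R=\{\sup_{S_N}\|\nabla^2H\|\le R\}\). Let \(K=C_0p\sqrt{\log p}\), with \(C_0\) a large absolute constant, and let \(\mathcal G\) be the event that
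\[
|\nabla^4H(z)[v,v,v,v]|\le K|v|^4/N\quad\text{whenever }0<|z|^2\le N\text{ and }|\ip zv|\le|z||v|/\sqrt p .
\]

\begin{lem}\label{noise}
For \(R\ge C_p\), \(\P(\mathcal E_R^c)\le e^{-c_pR^2N}\). Moreover, \(\P(\mathcal G\mid\nabla F(x)=tx)\to1\) uniformly over \(t\in[2,3]\) and \(x\) with \(nB(x)\le1\).
\end{lem}

\begin{proof}
An order-\(p\) tensor with independent standard Gaussian entries has expected injective norm at most \(p\sqrt N\), by Sudakov--Fernique. The symmetric tensor representing \(\sigma\mapsto H(\sqrt N\sigma)/N\) therefore has expected injective norm at most \(p/\sqrt{pn}\le2\). Concentration gives the first claim.

Consider \(X(\sigma,v)=N\nabla^4H(\sqrt N\sigma)[v,v,v,v]\) for unit vectors with \(|\ip\sigma v|\le p^{-1/2}\). Its variance is
\[
\frac{1}{Npn}\,\partial_a^4\partial_{a'}^4\bigl(1+\ip\sigma v(a+a')+aa'\bigr)^p\Big|_{a=a'=0}\le\frac{Cp^2}{N},
\]
because the polynomial is dominated coefficientwise by \(\exp(\sqrt p(a+a')+paa')\). W.h.p.\ \(X\) is \(Cp^5\)-Lipschitz. A union bound over a \(p^{-5}\)-net with at most \((Cp^5)^{2N}\) points gives \(\sup|X|\le Cp\sqrt{\log p}\) w.h.p.

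After conditioning, the centered part of \(H\) has smaller covariance, so it obeys the same bound by Anderson's inequality. By~\eqref{phi}, the standardized value of \(\nabla H(x)\) has squared norm at most \(10N\). Cauchy--Schwarz then bounds the conditional mean of \(X\) by \(Cp\). Homogeneity extends the estimate to \(|z|^2\le N\).
\end{proof}

\section{Proofs of the main results}\label{s:proofs}

\subsection{Preliminary remarks}

Let \(\mathcal N_T\) count the local maxima with \(|t|\le T\) and \(\max_i\gamma_i\le T\).

\begin{lem}\label{class}
Let \(1\le r\le N\) and \(\lambda\ge C_{p,R}\). On \(\mathcal E_R\) there are exactly \(2r\) nonspurious local maxima of \(f_N\), one within distance \(C_pR/\lambda\) of each \(\pm u_i\), and \(\Sp=\mathcal N_{15R}\).
\end{lem}

\begin{proof}
Write \(\sigma=x/\sqrt N\) and \(\Lambda=\sqrt{2pn}\,\lambda\). Then \(\gamma_i=\Lambda\sigma_i^d\) for \(i\le r\), and \(A(x)=\frac\Lambda n\sum_{i\le r}\sigma_i^p\). Euler's identity gives \(|\nabla H|\le R\sqrt N\), so every critical pair satisfies
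\[
\sum_i(t-\gamma_i/n)^2\sigma_i^2\le R^2,\qquad|t-A(x)|\le R .
\]
At a local maximum, \(\Gamma\preceq t+R\) on \(x^\perp\). Hence at most one index \(j\) has \(\gamma_j>t+R\).

Suppose \(t\le10R\). Then \(A(x)\le11R\), so \(\max_{i\le r}|\sigma_i|\le1/2\) for large \(\lambda\). Testing \(\Gamma\) on \(e_i-\sigma_i\sigma\) gives \(\gamma_i(1-\sigma_i^2)\le11R\), whence \(\gamma_i\le15R\).

Suppose \(t>10R\). Every index other than \(j\) has \(t-\gamma_i/n\ge t/2\), so these indices carry squared mass at most \(4R^2/t^2\le1/25\). Thus \(j\) exists, \(j\le r\), and \(t\ge c_p\Lambda-R\). The same estimate now puts \(\sigma\) within \(C_pR/\lambda\) of \(\pm e_j\).

Finally, \(F(\sqrt N\sigma)/(N\Lambda)\) is within \(CR/\Lambda\) in \(C^2\) of \((pn)^{-1}\sum_{i\le r}\sigma_i^p\). The latter function is critical at \(\pm e_j\), and its Riemannian Hessian is at most \(2(1-\sigma_j^2)-\sigma_j^p/n\). So on a cap about \(\pm e_j\), of radius depending only on \(p\), \(F\) is strictly geodesically concave and is larger at the center than on the boundary. Each such cap contains exactly one local maximum.
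\end{proof}

All our lower bounds use the following notion.

\begin{defn}
A \emph{trial family of exponent \(s\)} consists of a compact interval \(J\) of positive length, probability densities \(\rho_N\) on \(S_N\), and measurable sets of \emph{good} triples \((x,t,W_x)\), such that for large \(N\):
\begin{enumerate}
\item[(T1)] \(\rho_N\) is invariant under sign changes of coordinates, and \(\max_i\gamma_i\) is bounded on \(\mathcal X_N=\{\rho_N>0\}\), uniformly in \(N\).
\item[(T2)] A triple \((x,t,W_x)\) is good w.h.p., uniformly in \((x,t)\in\mathcal X_N\times J\).
\item[(T3)] Good triples satisfy \((x,t)\in\mathcal X_N\times J\), \(M_{x,t}\prec0\), and \(|J|\varphi(x,t)|\det M_{x,t}|\ge e^{Ns}\rho_N(x)\).
\end{enumerate}
\end{defn}

Given a trial family, put
\begin{equation}\label{Z}
Z=\sum_{(x,t)\text{ critical and good}}\frac{\rho_N(x)}{|J|\,\varphi(x,t)\,|\det M_{x,t}|}.
\end{equation}
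If \(\lambda\to\infty\), (T1) and (T3) make every good critical point a spurious maximum. By~\eqref{KR},
\begin{equation}\label{first}
\Sp\ge e^{Ns}Z,\qquad\E Z\to1 .
\end{equation}

For \(r<N\) we use the coordinates \(z_i=x_i/\eps\), \(i\le r\), and the direction \(\sigma'\in\mathbb S^{N-r-1}\) of the last \(N-r\) entries. The surface measure is
\begin{equation}\label{surf}
\mathrm dx=\eps^r\sqrt N\,(N-\eps^2|z|^2)_+^{(N-r-2)/2}\dd z\dd\sigma',\qquad|\mathbb S^{N-r-1}|=\Bigl(\frac{2\pi e}{N-r}\Bigr)^{(N-r)/2}e^{o(N)} .
\end{equation}

\subsection{Proof of the annealed formula}

\begin{lem}\label{family}
In the proportional regime, let \((\nu,\omega)\) be admissible with \(\nu\) even, and let \(0<\eta\le1\). There is a trial family with \(J=[t_\star+\eta,t_\star+2\eta]\) and exponent \(\Phi(\nu,\omega)-4t_\star\eta\). Its good triples satisfy \(M_{x,t}\preceq-\eta/2\) and the conclusion of Lemma~\ref{cone}. On \(\mathcal X_N\), the \(z_i\) lie in the support of \(\nu\), and the empirical distribution function of the \(|z_i|\) converges uniformly to that of \(|z|\) under \(\nu\).

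If \(\nu\) is supported in \([-\ell/\eps,\ell/\eps]\) with \(\ell\le1\), we can also require \(\sum_ix_i^4\le5N/(1-\alpha)\) on \(\mathcal X_N\). In that case, for independent \(x,y\) of density \(\rho_N\) and \(0\le u<1\),
\begin{equation}\label{tail}
\limsup_N\frac1N\log\P(|q|\ge u)\le-I(u),\qquad I(u)=-\frac{1-\alpha}2\log\frac{1-u^2}{1-\alpha\ell^2}.
\end{equation}
\end{lem}

\begin{proof}
Draw \(z_1,\dots,z_r\) independently from \(\nu\), and draw \(\sigma'\) uniformly. Condition on the event that the empirical distribution function of the \(|z_i|\), and the empirical means of \(\log\nu(z_i)\) and \((\omega-z_i^d)^{-1}\), are within \(o(1)\) of their limits. If the error tends to zero slowly, this event has probability tending to one. It implies \(\eps^2|z|^2<N\) for large \(N\). When \(\ell\le1\), include the fourth moment bound, which also holds w.h.p. Let \(\rho_N\) be the density of the resulting point \(x\).

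Call a triple with \((x,t)\in\mathcal X_N\times J\) good if the conclusions of Lemmas~\ref{det}(2) and~\ref{cone} hold. This gives (T1) and (T2). By~\eqref{phi} and~\eqref{surf},
\[
N^{-1}\log\bigl(\varphi(x,t_\star)e^{NL}/\rho_N(x)\bigr)\to\Phi(\nu,\omega)
\]
uniformly on \(\mathcal X_N\). Since \(t_\star\ge\omega+1/\omega\ge2\), replacing \(t_\star\) by \(t\in J\) costs at most \(3t_\star\eta\). The determinant costs \(\eta\), so (T3) follows.

For~\eqref{tail}, let \(k\sqrt N\) and \(k'\sqrt N\) be the norms of the last \(N-r\) entries of \(x\) and \(y\), and let \(q'\) be the inner product of their directions. Then \(|q|\le1-kk'+kk'|q'|\) and \(kk'\ge1-\ell^2r/N\). Hence \(|q|\ge u\) implies \(1-q'^2\le(1-u^2)/(1-\ell^2r/N)\). Now use the spherical cap bound \(\P(1-q'^2\le a)\le a^{(N-r-1)/2}\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{annealed}]
Symmetrizing \(\nu\) does not decrease \(\Phi\). The lower bound therefore follows from Lemma~\ref{family} and~\eqref{first}.

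For the upper bound, apply~\eqref{KR} to \(\mathcal N_T\). The empirical measure of the \(z_i\) and the multiplier range over the compact set \(\mathcal P([-T^{1/d},T^{1/d}])\times[-T,T]\). Fix a point \((\nu,t)\) of this set and \(\delta>0\). Sanov's theorem bounds the exponential rate of the \(z\)-volume of a shrinking neighborhood by \(\alpha h(\nu)\). The moments in~\eqref{phi} and~\eqref{surf} are continuous in \(\nu\), and Lemma~\ref{det}(1), applied along subsequences, bounds the determinant.

Consequently, if \(t=t_\star\) for an admissible pair \((\nu,\omega)\), a small neighborhood contributes at most \(e^{N(\Phi(\nu,\omega)+\delta)}\). Otherwise a small neighborhood contributes at most \(e^{-N/\delta}\). A finite cover gives \(\limsup N^{-1}\log\E\mathcal N_T\le\Sigma(\alpha,\eps)\).

A generic symmetric tensor has at most \(2n^N\) critical points on the sphere~\cite{CS}. By Lemmas~\ref{noise} and~\ref{class}, for large \(N\),
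\[
\E\,\Sp\le\E\mathcal N_{15R}+2n^Ne^{-c_pR^2N}.
\]
Let \(N\to\infty\) and then \(R\to\infty\).
\end{proof}

\subsection{Proof of the sharp threshold}

We need three further results, whose proofs follow that of the theorem. We also use Lemma~\ref{var}, which depends only on Definition~\ref{def}.

\begin{prop}[Second moment]\label{second}
Let \(\lambda\to\infty\), and consider a trial family of exponent \(s>0\) with \(J\subset[2,t_1]\), \(t_1\le3\). Suppose there are positive constants \(\varsigma\le1\), \(\zeta\), \(\tau_0\), \(u_0\) and a continuous function \(I\) such that:
\begin{enumerate}
\item[(S1)] \(nB(x)\le\varsigma^2\) and \(\sum_ix_i^4\le\zeta N\) on \(\mathcal X_N\), for large \(N\).
\item[(S2)] For large \(N\), on \(\mathcal G\), good critical points \(y\ne\pm x\) satisfy \(|q|\le1-\tau_0\).
\item[(S3)] For independent \(x,y\) of density \(\rho_N\), \(\limsup N^{-1}\log\P(|q|\ge u)\le-I(u)\) on \([0,1-\tau_0]\).
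\item[(S4)] \(\Psi(u)\le u^2/(4\zeta)\) on \([0,u_0]\), and \(\Psi<I\) on \([u_0,1-\tau_0]\).
\end{enumerate}
Then \(\Sp\ge e^{Ns}/2\) w.h.p.
\end{prop}

\begin{lem}[Small perturbations]\label{pert}
There is \(\delta_p>0\) such that \textup{(S4)} holds for some \(u_0\) whenever \(\zeta\le10\), \(t_1\le2+\delta_p\), \(\varsigma\le\delta_p\tau_0\), and \(I(u)\ge-\frac12\log(1-u^2)-\delta_p\) on \([0,1-\tau_0]\).
\end{lem}

\begin{lem}[Nearby maxima]\label{near}
On \(\mathcal G\), let \((x,t)\) and \((y,t')\) be local maxima with \(t,t'\in[2,3]\), \(A(x)\le1\), and \(0<\tau:=1-q\le1/p\). Then \(v=y-qx\) satisfies
\begin{align}
v^\top M_{x,t}v&\ge-CK\tau|v|^2,\label{near1}\\
v^\top\Gamma(x)v&\le C\bigl(K\tau+\sqrt{KA(x)/p}\,\bigr)|v|^2.\label{near2}
\end{align}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{main}]
Let \(\bar\eps\) and \(\Sigma^0\) be as in Lemma~\ref{var}. We show that the conclusions, together with \(\eps_0\le\bar\eps\), hold eventually in each of two limits:
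\[
\text{(I) }p\text{ is fixed and }\alpha\to0;\qquad\text{(II) }p\to\infty\text{, uniformly in }\alpha\in(0,a]\text{, with }a<1\text{ fixed}.
\]
The first gives \(\alpha_p>0\), and the second gives \(\alpha_p\to1\). We write \(o_*(1)\) for a quantity that vanishes in the limit under consideration. The limit \(N\to\infty\) is always taken first.

\emph{Step 1: the zero of \(\Sigma\).} In both limits \(\eps_0\le\bar\eps\) eventually. Using \(\log\alpha\ge1-1/\alpha\),
\begin{equation}\label{room}
\frac{\Sigma^0(\alpha,\eps_0)}{\alpha}\ge\Bigl(\frac1\alpha-1\Bigr)\Sigma_p+\log\alpha-\log\log p-C\longrightarrow\infty
\end{equation}
in limit (II), and the divergence in limit (I) is immediate. By Lemma~\ref{var}, \(\Sigma(\alpha,\cdot)\) is positive on \([\eps_0,\infty)\), and it increases strictly and continuously from \(-\infty\) on \((0,\eps_0]\). This gives \(\eps_c\). Assertion (1) and the upper bound in (3) follow from Theorem~\ref{annealed}, Markov's inequality and Lemma~\ref{class}.

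\emph{Step 2: the trial family.} We apply Lemma~\ref{family} in one of two ways.

If \(\eps>\eps_0\), take the pair of Lemma~\ref{var}(1) with \(\eps'=\eps_0\), and set \(\ell=\eps_0\), \(\eta=\alpha/4\). The exponent is at least \(\Sigma^0(\alpha,\eps_0)-C\alpha\), which is positive by~\eqref{room}.

If \(\eps_c<\eps\le\eps_0\), take an admissible pair with \(\nu\) even and \(\Phi\ge\Sigma-\alpha/p\), set \(\ell=\eps\omega^{1/d}\), and take any \(\eta\le\alpha/4\). The exponent can be made arbitrarily close to \(\Sigma(\alpha,\eps)>0\).

In both cases \(\gamma_i\le C\) and \(\ell\le C\eps_0\), so \(A(x),nB(x)\le C\alpha\ell^2/p\) on \(\mathcal X_N\). We can take
\[
t_1=2+\frac{C\alpha}p+\frac\alpha2\le3,\qquad\varsigma=\frac{C\alpha^{3/2}}{p\log p},\qquad\zeta=\frac5{1-\alpha},\qquad\tau_0=\frac{c_1\alpha}{K}\le\frac1p,
\]
where \(c_1\) is a small absolute constant. Then (S1) and (S3) hold, with \(I\) as in~\eqref{tail}, and
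\begin{equation}\label{small}
K\ell^2/\alpha=o_*(1),\qquad\varsigma/\tau_0=o_*(1).
\end{equation}
By Proposition~\ref{second}, it remains to verify (S2) and (S4).

\emph{Step 3: separation.} Let \(x\) be a good critical point and \(y\ne x\) a local maximum in \(\mathcal X_N\) with multiplier in \(J\). We show that \(\tau=1-q\ge\tau_0\). Since \(F\) is even, applying this to \(\pm y\) gives (S2). We may assume \(\tau\le1/p\).

If \(\eps>\eps_0\), then \(M_{x,t}\preceq-\alpha/8\), and~\eqref{near1} gives the claim.

If \(\eps\le\eps_0\), we need a bound independent of \(\eta\). Put \(\hat v=v/\sqrt{1-q^2}\in S_N\cap x^\perp\). By~\eqref{small}, \(\sqrt{KA(x)/p}=o_*(1)\alpha/p\). Lemma~\ref{var}(3) gives \(t\ge t_\star\ge2+c\alpha/p\). Thus~\eqref{near1} and~\eqref{near2} imply
\[
N^{-1}\hat v^\top W_x\hat v\ge2+c\alpha/p-CK\tau .
\]
On the other hand, \(|x_i|,|y_i|\le\ell\le1\) for \(i\le r\). For \(i\in U:=U_{\ell-\sqrt\tau}(x)\) we therefore have
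\[
\operatorname{sgn}(x_i)v_i\le\ell-|x_i|+\tau|x_i|\le2\sqrt\tau\le2\sqrt{1-q^2},
\]
so~\eqref{coneeq} applies. Set \(\theta=\min(1,\sqrt\tau/\ell)\). By Lemma~\ref{var}(3), \(|U|/N\ge\alpha(\theta/2-C/p)_+-o(1)\), uniformly in \(\tau\). Comparing the two bounds on \(\hat v^\top W_x\hat v\) gives, for large \(N\),
\[
CK\tau\ge\frac{c\alpha}p+c\alpha\Bigl(\frac\theta2-\frac Cp\Bigr)_+\ge c'\alpha\theta ,
\]
with \(c'\) absolute. If \(\sqrt\tau\le\ell\), this forces \(CK\ell^2\ge c'\alpha\), contrary to~\eqref{small}. Hence \(\theta=1\), and \(\tau\ge\tau_0\) if \(c_1\) is small enough.

\emph{Step 4: the remaining overlaps.} In limit (I), for \(u\le1-\tau_0\),
\[
-\tfrac12\log(1-u^2)-I(u)\le\tfrac\alpha2\log(1/\tau_0)+C\alpha\ell^2=o_*(1),
\]
and Lemma~\ref{pert} applies.

In limit (II), take \(u_0=1-p^{-1/2}\). For \(u\le u_0\) we have \(\Psi(u)\le Cpu^d=o_*(1)u^2\), while \(\zeta\) is bounded. For \(\tau=1-u\in[\tau_0,p^{-1/2}]\), the inequality \(1-u^{2n}\ge c\min(1,p\tau)\) gives
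\[
\Psi(u)-I(u)\le C+\frac12\log_+\frac1{p\tau}+\frac{1-\alpha}2\log\tau .
\]
If \(\tau\ge1/p\), this is at most \(C-\frac{1-a}4\log p\). If \(\tau<1/p\), it is at most
\[
C-\frac12\log p+\frac\alpha2\log\frac{K}{c_1\alpha}\le C-\frac{1-a}2\log p+\frac14\log\log p .
\]
Both bounds are eventually negative. This proves (S4).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{second}]
Let \(Z'=Z\mathbf 1_{\mathcal G}\). By~\eqref{KR}, (T2) and the conditional estimate in Lemma~\ref{noise}, \(\E Z'\to1\). In \(Z^2\), the terms with \(y=\pm x\) sum to at most \(2e^{-Ns}Z\). For the other terms use (S2) and the two-point Kac--Rice formula. The weights in~\eqref{Z} cancel both determinants and both factors \(\varphi\). Dropping the goodness conditions afterwards gives
\[
\E Z'^2\le o(1)+\mathbf E\bigl[\mathcal R\,\mathbf 1_{\{|q|\le1-\tau_0\}}\bigr].
\]
Under \(\mathbf E\), the points \(x,y\) have density \(\rho_N\), the multipliers are uniform on \(J\), and all four are independent.

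Split \([u_0,1-\tau_0]\) into finitely many short intervals. By Lemma~\ref{ratio}, (S3) and (S4), their contribution is exponentially small. On the rest, \(\mathcal R\le C_{p,\tau_0}e^{Nq^2/(4\zeta)}\). Given the absolute values of the coordinates, their signs are independent and uniform. Since \(\sum_ix_i^2y_i^2\le\zeta N\), Hoeffding's inequality gives
\[
\mathbf P(|q|\ge u)\le2e^{-Nu^2/(2\zeta)} .
\]
So \(e^{Nq^2/(4\zeta)}\) is uniformly integrable and \(Nq^2\) is tight. Similarly,
\(\mathbf E\ip{b(x)}y^2=\mathbf E\sum_ib_i(x)^2y_i^2\le N\sqrt{\zeta N}=o(N^2)\).
By Lemma~\ref{ratio}, \(\mathcal R\to1\) in probability. Therefore \(\limsup\E Z'^2\le1\), so \(Z'\to1\) in probability. Conclude with~\eqref{first}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{pert}]
For \(u\le1/2\), \(\Psi(u)\le Cu^4+Cp\delta_pu^2\). This is at most \(u^2/40\) on \([0,u_0]\), for a small absolute \(u_0\) and small \(\delta_p\). On \([u_0,1-\tau_0]\),
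\[
\Psi(u)-I(u)\le\frac12\log\frac{1-u^2}{1-u^{2n}}+\frac{4n}pw(u)+C\delta_p .
\]
By Lemma~\ref{ineq}, this is negative when \(\delta_p\) is small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{near}]
Let \(\Delta=y-x=v-\tau x\), so that \(|\Delta|^2=2\tau N=|v|^2+\tau^2N\) and \(|v|^2\ge\tau N\). For \(\theta\in[0,1]\) put
\[
\psi(\theta)=\Delta^\top\nabla^2H(x+\theta\Delta)\Delta,\qquad\chi(\theta)=\Delta^\top\Gamma(x+\theta\Delta)\Delta .
\]
Denote the error of the trapezoid rule by
\[
\mathcal Tg=\frac{g(0)+g(1)}2-\int_0^1g=\frac12\int_0^1\theta(1-\theta)g''(\theta)\dd\theta .
\]
The squared cosine of the angle between \(x+\theta\Delta\) and \(\Delta\) is at most \(\tau/(2-\tau)\le1/p\). Hence \(|\mathcal T\psi|\le K\tau^2N\) on \(\mathcal G\). The critical point equations give
\[
\int_0^1(\psi+\chi)=\ip{t'y-tx}{\Delta}=\frac{t+t'}2|\Delta|^2 .
\]
By homogeneity \(\nabla^2F(x)x=ntx\), so
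\((\psi+\chi)(0)=v^\top M_{x,t}v+t|\Delta|^2+(p-2)t\tau^2N\).
The same identity holds at \(y\), with \(v'=x-qy\). Combining these,
\[
\mathcal T\chi-\tfrac12v^\top M_{x,t}v-\tfrac12v'^\top M_{y,t'}v'=(p-2)\frac{t+t'}2\tau^2N-\mathcal T\psi\le CK\tau^2N .
\]
The function \(\chi\) is convex because \(d\) is even. Thus the left side is a sum of three nonnegative terms. This proves~\eqref{near1} and \(\mathcal T\chi\le CK\tau^2N\).

Write \(\chi=\sum_{i\le r}\chi_i\) with \(\chi_i(\theta)=\Delta_i^2(x_i+\theta\Delta_i)^d/\eps^d\), and consider indices with \(x_i\Delta_i\ne0\). For \(\theta\le\min\{1/2,|x_i|/(d|\Delta_i|)\}\) we have \(|x_i+\theta\Delta_i|\ge(1-1/d)|x_i|\), and so \(\chi_i''(\theta)\ge cd^2\gamma_i\Delta_i^4/x_i^2\). Hence
\[
\mathcal T\chi_i\ge c\,\gamma_i\Delta_i^2\min(1,d^2\Delta_i^2/x_i^2).
\]
Sum directly over the indices with \(d|\Delta_i|\ge|x_i|\), and use Cauchy--Schwarz on the others:
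\[
\Delta^\top\Gamma(x)\Delta\le C\,\mathcal T\chi+\frac Cp\bigl(x^\top\Gamma(x)x\cdot\mathcal T\chi\bigr)^{1/2}.
\]
Since \(x^\top\Gamma x=nA(x)N\) and \(v^\top\Gamma v\le2\Delta^\top\Gamma\Delta+2\tau^2x^\top\Gamma x\), we obtain~\eqref{near2}.
\end{proof}

\subsection{Proofs for the remaining ranks}

\begin{proof}[Proof of Theorem~\ref{fail}]
Take \(p\) so large that \(\bar\eps=10/\sqrt p\) in Lemma~\ref{var}, and put \(\vartheta=2^{-p}/p\). If \(\alpha\to1\) and then \(p\to\infty\), we have
\[
\Sigma^0(\alpha,\bar\eps)\to\log(20/\sqrt{2\pi e})-1>1/2 .
\]
By Lemma~\ref{var}(2), for large \(p\) and \(\alpha\) close to \(1\), there is an open interval of \(\eps<\bar\eps\) on which \(0<\Sigma(\alpha,\eps)<\vartheta^2\). Fix such an \(\eps\), and assume also that \(3\sqrt{1-\alpha}\le\vartheta\).

Apply the injective norm bound from the proof of Lemma~\ref{noise} to the last \(N-r\) coordinates. It shows that w.h.p.\ \(H\le\vartheta N\) on \(S_N\cap\{x_1=\dots=x_r=0\}\). Let \(\hat x\) be the point of this subsphere closest to \(x\). It suffices to show that the expected number of maxima counted by \(\mathcal N_T\) with \(H(\hat x)\le\vartheta N\) tends to zero.

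Use the covering in the proof of Theorem~\ref{annealed}. Only neighborhoods of admissible pairs with \(\Phi\ge-1\) matter. Since \(\Sigma^0(\alpha,\eps)\le C\), inequality~\eqref{crude} gives \(\omega\le C\) for these pairs. Hence \(\alpha\eps^2m_2\le C/p\). On their neighborhoods we may therefore assume \(q=\ip x{\hat x}/N\ge2/3\) and \(t\ge1\).

Given \(\nabla H(x)=g:=tx-b(x)\), the variable \(H(\hat x)\) is Gaussian with variance at most \(N/(pn)\). As \(b(x)\perp\hat x\), its mean is
\[
\frac{q^p}p\ip gx+q^n\ip g{\hat x-qx}=Nq^p\Bigl(\frac{t-A(x)}p+A(x)\Bigr)\ge2\vartheta N .
\]
The event \(\mathcal B=\{H(\hat x)\le\vartheta N\}\) thus has conditional probability at most \(e^{-N\vartheta^2}\). By Lemma~\ref{det}(1), each such neighborhood contributes at most \(e^{N(\Sigma-\vartheta^2+\delta)}\). This tends to zero for small \(\delta\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{other}]
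\emph{Upper bounds.} Write a uniform point of \(S_N\) as \(\sqrt Ng/|g|\). It is independent of \(|g|\), and \(|g|\le2\sqrt N\) with probability at least \(1/2\). Hence the fraction of \(S_N\) on which \(\max_i\gamma_i\le T\) is at most \(2(2\eps T^{1/d})^r\). By~\eqref{KR},
\[
\E\mathcal N_T\le C_{p,T}^N(2\eps T^{1/d})^r .
\]
In case (1), this vanishes when \(\beta_+\) is large.

In case (2), \(\eps\to0\), so \(A(x)\to0\), and Lemma~\ref{det}(1) applies with \(\mu=\delta_0\). Only \(t\ge2\) contributes, and \(L\le t^2/4-1/2\) by~\eqref{basic}. The exponential rate of \(\E\mathcal N_T\) is therefore at most
\[
\sup_{t\ge2}\Bigl(\frac12\log n-\frac{d}{4p}t^2\Bigr)-s_0=\Sigma_p-s_0 .
\]
Lemma~\ref{class} and Markov's inequality give both upper bounds.

\emph{Lower bounds.} Fix a small \(\eta>0\) and let \(J=[2+\eta,2+2\eta]\). Good triples will satisfy \(M_{x,t}\preceq-\eta/2\) and \(|\det M_{x,t}|\ge e^{N(1/2-\eta)}\). By~\eqref{near1}, (S2) then holds with \(\tau_0=c\eta/K\).

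In case (2), repeat the construction of Lemma~\ref{family} with \(\nu\) uniform on \([-2^{-1/d},2^{-1/d}]\), using \(\mu=\delta_0\) and \(\omega=1\). The exponent is \(\Sigma_p-s_0-8\eta\). We have \(\zeta=5\) and \(I(u)=-\frac12\log(1-u^2)\), and \(\varsigma\) may be any positive constant. Apply Lemma~\ref{pert} and Proposition~\ref{second}, and let \(\eta\to0\).

In case (1), let \(\rho_N\) be uniform on \(\{\max_i|x_i|\le m,\ \sum_ix_i^4\le4N\}\). For large fixed \(m\), this set fills a fraction at least \(e^{-\eta N}\) of \(S_N\). To see this, condition \(g\) on \(\max_i|g_i|\le m/2\) and apply the law of large numbers. So (S3) holds with \(I(u)=-\frac12\log(1-u^2)-2\eta\).

Choose \(\beta_-\) so small that \((m/\eps)^d\le\varsigma:=\min(\eta/4,\delta_p\tau_0)\). Then (S1) holds with \(\zeta=4\). Since \(-M_{x,t}\succeq2+3\eta/4-W_x\), the two goodness conditions hold w.h.p. The exponent is at least \(\Sigma_p-C\eta\). Lemma~\ref{pert} and Proposition~\ref{second} finish the proof.
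\end{proof}

\section{Analysis of the variational formula}\label{s:var}

We compare \(\Sigma\) with the exponent obtained by restricting the pure noise landscape to the box \(\max_{i\le r}|x_i|\le\eps\), to leading order in \(\eps\):
\[
\Sigma^0(\alpha,\eps)=\Sigma_p+\alpha\log\frac{2\eps}{\sqrt{2\pi e}}-\frac{1-\alpha}2\log(1-\alpha).
\]

\begin{lem}\label{var}
There is an absolute \(c_*\in(0,1]\) such that, with \(\bar\eps=\min(c_*,10/\sqrt p)\), the following hold for all \(\alpha\in(0,1)\).
\begin{enumerate}
\item Let \(\eps'\le\min(\eps,\bar\eps)\). Let \(\nu\) be uniform on \(\{|z|\le2^{-1/d}\eps'/\eps\}\) and \(\omega=1+3\alpha/n\). This pair is admissible, \(t_\star\le2+C\alpha/p\), and \(\Phi\ge\Sigma^0(\alpha,\eps')-C\alpha/p\).
\item On \((0,\bar\eps]\), the function \(\Sigma(\alpha,\cdot)\) is continuous and strictly increasing, and \(|\Sigma-\Sigma^0|\le C\alpha/p\).
\item If \(\eps\le\bar\eps\) and \(\Phi(\nu,\omega)\ge\Sigma(\alpha,\eps)-\alpha/p\), then
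\[
\omega\le C,\qquad\frac{c\alpha}p\le t_\star-2\le\frac{C\alpha}p,\qquad\nu\bigl(|z|\ge(1-\theta)\omega^{1/d}\bigr)\ge\frac\theta2-\frac Cp\quad(0\le\theta\le1).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Until the last paragraph we take \(c_*=1\). Definition~\ref{def} can be rewritten as
\begin{equation}\label{diff}
\Phi-\Sigma^0=\alpha\bigl(h(\nu)-\log2\bigr)+\frac{1-\alpha}2\log(1-\alpha\eps^2m_2)-\frac n2(B-A^2)+L-\frac12-\frac n{2p}\bigl((t_\star-A)^2-4\bigr).
\end{equation}
For an admissible pair, \(1/\omega\le G_1\le\sqrt{G_2}\le1\), and
\begin{equation}\label{basic}
t_\star-2=\frac{(\omega-1)^2}\omega+\frac\alpha\omega\int\frac{z^d}{\omega-z^d}\,\nu(z)\dd z,\qquad\log\omega+\frac{G_1^2}2\le\frac{t_\star^2}4-\frac12 .
\end{equation}
To check the inequality, note that its right side minus its left side increases with \(G_1\in[1/\omega,1]\). At \(G_1=1/\omega\) it equals \(\frac12\sinh(2\log\omega)-\log\omega\ge0\).

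For the pair in (1), \(z^d\le1/2\) and \(m_d\le1/(2n)\). Since \((1-\gamma)^{-2}\le1+6\gamma\) on \([0,1/2]\), we get \(G_2\le\omega^{-2}(1+3\alpha/n)\le1\). Also \(\alpha\eps^2m_2\le\alpha\eps'^2/3\), so the pair is admissible. The first term of~\eqref{diff} is \(\alpha\log(\eps'/\eps)-\frac\alpha d\log2\). Each of \(\alpha\eps^2m_2\), \(A\), \(nB\), \(t_\star-2\) and \(|L-\frac12|\) is at most \(C\alpha/p\). This proves (1).

Now take any admissible pair and \(\eps\le\bar\eps\). Let \(D\ge0\) be the relative entropy of \(\nu\) with respect to the uniform law \(\mathcal U\) on \([-\omega^{1/d},\omega^{1/d}]\). Then \(h(\nu)-\log2=d^{-1}\log\omega-D\). Cauchy--Schwarz gives \(B\ge A^2\), and \(m_p\le\omega m_2\) gives \(A\le\omega/n\le t_\star/3\). From~\eqref{diff},
\begin{equation}\label{crude}
\Phi-\Sigma^0\le\tfrac32\log t_\star-\tfrac16t_\star^2+2 .
\end{equation}
In view of (1), every pair with \(\Phi\ge\Sigma-\alpha/p\) has \(\omega\le t_\star\le C\), and therefore \(A\le C\alpha\eps^2/p\). For these pairs,~\eqref{diff} and~\eqref{basic} give
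\begin{equation}\label{fine}
\Phi-\Sigma^0\le\frac\alpha d\log\omega-\alpha D+\alpha\int\log\Bigl(1-\frac{z^d}\omega\Bigr)\nu(z)\dd z-\frac dp(t_\star-2)+\frac{C\alpha\eps^2}p .
\end{equation}
Comparing with (1), we obtain \(|\Sigma-\Sigma^0|\le C\alpha/p\), \(D\le C/p\) and \(t_\star-2\le C\alpha/p\).

We use the entropy inequality \(\int g\,\nu\le D+\log\int e^g\dd\mathcal U\) twice. Taking for \(g\) minus the indicator of \(\{|z|\ge(1-\theta)\omega^{1/d}\}\) gives the last bound in (3). Taking \(g=-kz^d/\omega\), and using \(\int_0^1e^{-kz^d}\dd z\le k^{-1/d}\), gives
\[
km_d/\omega\ge d^{-1}\log k-C/p .
\]
With \(k\) a large absolute constant this yields \(m_d\ge c/p\). By~\eqref{basic}, \(t_\star-2\ge c\alpha/p\), which completes (3).

Finally, restrict the supremum to pairs with \(t_\star\le C\), and choose \(c_*\) small. For these pairs the constraint \(\alpha\eps^2m_2<1\) is automatic, so the admissible set does not depend on \(\eps\). Moreover, \(\eps\,\partial_\eps\Phi=\alpha(1+O(\eps^2))\in[\alpha/2,2\alpha]\). This gives continuity and strict monotonicity.
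\end{proof}

\begin{proof}[Proof of Proposition~\ref{asymp}]
The first estimate is \(|\Sigma^0(\alpha,\eps_c)|\le C\alpha/p\). For the second, fix \(p\), let \(\alpha\to0\), and let \(\eps\le\eps_0\). Write \(g(z)\) for the integrand defining \(\kappa_p\). We claim that, uniformly in \(\eps\),
\[
\Sigma-\Sigma^0=\alpha\log\int_0^1g(z)\dd z+o(\alpha).
\]
For the pairs in Lemma~\ref{var}(3),~\eqref{basic} gives \(\omega\to1\). Substitute~\eqref{basic} into~\eqref{fine}, rescale \(z\) by \(\omega^{1/d}\), and apply the entropy inequality. This gives the upper bound.

For the lower bound take \(\nu\) proportional to \(g\) on \([-1,1]\), and \(\omega=1+\alpha^{2/3}\). Then \(G_2\le\omega^{-2}+C_p\alpha\le1\), and
\[
t_\star-2=\alpha\int\frac{z^d}{1-z^d}\,\nu+o(\alpha),\qquad L-\frac12=t_\star-2+\alpha\int\log(1-z^d)\,\nu+o(\alpha).
\]
Inserting these into~\eqref{diff} proves the claim. Since \(\Sigma^0=\Sigma_p+\alpha\log(\sqrt{2/\pi}\,\eps)+O(\alpha^2)\), we find
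\(\Sigma=\Sigma_p+\alpha\log(\kappa_p\eps)+o(\alpha)\).
Hence \(\eps_c\sim\kappa_p^{-1}e^{-\Sigma_p/\alpha}\).
\end{proof}

\appendix
\section{Auxiliary results for the second moment}

\begin{proof}[Proof of Lemma~\ref{ratio}]
Since \(p\) is even, we may assume \(q=u\ge0\). The components of the two gradients orthogonal to \(\operatorname{span}(x,y)\) are independent of those in this plane.

After multiplication by \(\sqrt n\), the orthogonal components form \(N-2\) independent standard Gaussian pairs with correlation \(u^n\). Their prescribed values \(g,g'\) have norm at most \(\varsigma\sqrt N\). Their contribution to \(\log\mathcal R\) is
\begin{equation}\label{perp}
-\frac{N-2}2\log(1-u^{2n})+\frac{2u^n\ip g{g'}-u^{2n}(|g|^2+|g'|^2)}{2(1-u^{2n})}\le-\frac N2\log(1-u^{2n})+N\varsigma^2u^n .
\end{equation}

In the plane, let \(\xi\in\R^2\) consist of the standardized radial derivative at \(x\) and the standardized tangential derivative towards \(y\). Define \(\xi'\) symmetrically. The prescribed values are
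\[
\xi_1=\sqrt{nN/p}\,(t-A(x))\in\bigl[0,t_1\sqrt{nN/p}\,\bigr],\qquad\xi_2=-\frac{\sqrt n\,\ip{b(x)}{y-ux}}{\sqrt{N(1-u^2)}},\qquad|\xi_2|\le\varsigma\sqrt N .
\]
Along the great circle through \(x\) and \(y\), the correlation function of \(H\) is \(\cos^p\). Differentiating it gives the cross-covariance of \(\xi\) and \(\xi'\):
\[
Q=\begin{pmatrix}u^p&u^n\sqrt{p(1-u^2)}\\ u^n\sqrt{p(1-u^2)}&nu^d(1-u^2)-u^p\end{pmatrix}.
\]
A binary form of degree \(p\ge3\) can have arbitrary gradients at two linearly independent points, so \(\|Q\|<1\). Also \(\|Q\|\le Cpu^d\). With \(\xi^\pm=(\xi\pm\xi')/\sqrt2\), the contribution of the plane is
\begin{equation}\label{plane}
-\frac12\log\det(\Id-Q^2)+\frac12\sum_\pm(\xi^\pm)^\top\bigl[\Id-(\Id\pm Q)^{-1}\bigr]\xi^\pm .
\end{equation}
The first term is bounded for \(u\le1-\tau_0\). Since \(\Id-(\Id-Q)^{-1}\preceq-Q\) and \(Q_{11}\ge0\), the minus term is at most \(C\varsigma\|Q\|N\).

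Direct computation gives \(\det(\Id+Q)=1-u^{2n}+nu^d(1-u^2)\ge\tau_0\). The matrix \(\Id-(\Id+Q)^{-1}\) has upper left entry \(w(u)\) and norm at most \(2\|Q\|/\tau_0\). The plus term is therefore at most
\[
N\frac npt_1^2w(u)+C\varsigma\|Q\|N/\tau_0 .
\]
This proves the first claim.

As \(u\to0\), \(Q_{22}=O(u^2)\) and the other entries are \(O(u^3)\). The exact expressions in~\eqref{perp} and~\eqref{plane} give
\(|\log\mathcal R|\le C_p\bigl(Nu^3+u^2(\xi_2^2+\xi_2'^2)\bigr)\).
Under the stated assumptions \(u^2=O(1/N)\) and \(\xi_2^2+\xi_2'^2=o(N)\), so \(\mathcal R\to1\).
\end{proof}

The last lemma is a special case of~\cite[Lemma 7]{Sub}. We include a short direct proof.

\begin{lem}\label{ineq}
The function \(\frac12\log\frac{1-u^2}{1-u^{2n}}+\frac{4n}pw(u)\) extends continuously to \([0,1]\) and is negative on \((0,1]\).
\end{lem}

\begin{proof}
Put \(P=\sum_{j=0}^{n-1}u^{2j}\in[1,n]\) and \(z=u^d\). Then \(w=\frac z{1+z}\frac{P-1}{P+nz}\), and the function equals \(-\frac12\log P+\frac{4n}pw\). Since \(\frac12\log P>\frac{P-1}{P+1}\) for \(P>1\), it suffices to prove
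\[
4nz(P+1)\le(n+1)(1+z)(P+nz).
\]
For fixed \(z\), both sides are affine in \(P\). At \(P=n\) the inequality is \(4z\le(1+z)^2\). At \(P=1\) it follows by applying the arithmetic--geometric mean inequality to each factor on the right.
\end{proof}

\end{document}
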